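# On the Exact Learning Curve of Support Vector Machines (SVM) in Stochastic Optimization and Statistical Learning under a Fourth Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines the performance of regularized sample average approximation in a Reproducing Kernel Hilbert Space (RKHS) when overfitting is not negligible. For every nonnegative convex Lipschitz performance function we construct a deterministic strongly convex program. We prove that it gives the optimal value, the risk and the pointwise distribution of the computed decision rule, with a dimension-free error bound. Besides bounds on the kernel and on second moments, we require only that fourth moments of the rules be smaller than their trivial bound by a power of the logarithm of the sample size. Some such gap is necessary. Normality, independence of features, concentration of quadratic forms and a model for the labels are not assumed. For the optimal value, and for the risk of quantile regression, the results extend to kernels with arbitrarily large eigenvalues.

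**Keywords:** stochastic optimization, sample average approximation, learning curve, support vector machine (SVM), deterministic equivalent, replica formula, Stein's method.

## 1. Introduction

A decision rule prescribes an action for every observed situation. When the distribution of situations is known only through $m$ observations, the Support Vector Method chooses the rule from an RKHS by minimizing the average observed cost plus $\lambda$ times the squared norm. The true expected cost of this rule, as a function of $m$, is the learning curve of the method.

Norkin and Keyzer (2009) studied this method for general convex Lipschitz costs and arbitrary distributions. They bounded the risk from above, called the bound an enveloping learning curve, and proposed to use it for assessing performance and for choosing $\lambda$ and the kernel. For a bounded kernel their bound is informative when $\lambda\sqrt m$ is large. Stability arguments (Bousquet and Elisseeff, 2002) show that overfitting vanishes already when $\lambda m$ is large. An SVM with a fixed cost parameter, however, has $\lambda$ of order $1/m$. In high dimension the computed rule then remains random, and its observed and true costs differ by a constant. Upper bounds do not determine the curve in this regime.

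Two lines of work address the curve itself. The first uses the nonrigorous replica method. Dietrich *et al.* (1999) applied it to SVMs with independent input coordinates. Malzahn and Opper (2002; 2005) combined it with a variational Gaussian approximation and proposed equations for general input distributions, in which the unknowns are functions of the input.

The second line is rigorous and assumes a model of the data. Exact limits are known for Gaussian features (Donoho and Montanari, 2016; Thrampoulidis *et al.*, 2018), finite Gaussian mixtures (Loureiro *et al.*, 2021), and independent coordinates with a random scale (El Karoui, 2018). Universality theorems transfer such limits to features with asymptotically normal projections and to finite mixtures of them (Montanari and Saeed, 2022; Hu and Lu, 2023; Dandi *et al.*, 2023). For first-order methods see Han (2024) and Gorini *et al.* (2026). Departures from the Gaussian answer have been computed in particular models (Mai and Liao, 2025; Wen *et al.*, 2025). For the quadratic loss there are dimension-free results based on concentration of quadratic forms (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). Several of these works allow losses, penalties or small values of $\lambda$ that we do not consider.

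The present paper obtains the learning curve without a model of the data. We prove a formula of the Malzahn–Opper type under moment bounds alone, and express it as a convex program with a unique solution. The projections of the features need not be approximately normal. What becomes normal is the value of the computed rule at a typical fixed point, considered as a function of the sample. We know of no earlier exact formula for general convex losses under assumptions of this kind.

Section 2 contains an inequality for RKHS on which the proofs rest. Section 3 introduces the deterministic program, and Section 4 states the main theorems. Section 5 treats quantile regression and classification, and Section 6 gives conclusions. The theorems are proved in the Appendix.

## 2. Reproducing Kernel Hilbert Spaces with Small Fourth Moments

All RKHS below are separable and consist of measurable functions on a measurable space $\Omega$. Let $H$ be such a space, and let $\phi_\omega\in H$ represent evaluation, so that $f(\omega)=\langle f,\phi_\omega\rangle$. We write $u\otimes u$ for the operator $f\mapsto\langle u,f\rangle u$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. Let $\nu$ be a measure of total mass $m$ such that, for all $\omega$ and $f$,

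$$\|\phi_\omega\|\le K,\qquad \int f^2d\nu\le K^2\|f\|^2,\qquad \int f^4d\nu\le\eta^4\|f\|^4. \tag{1}$$

DEFINITION 1 (diagonal map). For a Hilbert–Schmidt operator $X$ on $H$, let $\mathcal DX\in L_2(\nu)$ be the function $\omega\mapsto\langle\phi_\omega,X\phi_\omega\rangle$. The adjoint map is $\mathcal D^*a=\int a(\omega)\,\phi_\omega\otimes\phi_\omega\,d\nu$.

The second inequality in (1) gives $\|\mathcal D^*a\|\le K^2\sup|a|$ and $\|\int a(\omega)\phi_\omega\,d\nu\|\le K\|a\|_{L_2(\nu)}$.

PROPOSITION 1. Under (1), $\|\mathcal D\|\le K^2$. If $\mathcal A$ is $\mathcal D$ or $\mathcal D^*$, and $U$ is a bounded operator from $H$ into the domain of $\mathcal A$, then

$$\int\|\mathcal AU\phi_\omega\|^2\,d\nu\le K^4m\eta^2\|U\|^2. \tag{2}$$

*Proof.* The operator $\mathcal D\mathcal D^*$ has the integral kernel $\langle\phi_\omega,\phi_{\omega'}\rangle^2$. Its integral in either variable is at most $K^4$, so Schur's test gives the first statement. The double integral of its square is at most $mK^4\eta^4$. Hence $\|\mathcal A^*\mathcal A\|_{HS}\le K^2\eta^2\sqrt m$. The operator $T=\mathcal D^*1$ satisfies $\|T\|_{HS}\le K^2\sqrt m$. The left side of (2) equals $\operatorname{tr}(\mathcal A^*\mathcal A\,UTU^*)$, and the Cauchy–Schwarz inequality completes the proof. ∎

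## 3. Stochastic Optimization and Its Deterministic Equivalent

Let $P$ be a distribution on $\Omega$, with expectation $E_\omega$ and $L_p$-norms $\|\cdot\|_p$. Let $H_k$ be an RKHS with kernel $k$ and norm $\|\cdot\|_k$. The risk of a rule $f\in H_k$ is

$$R(f)=E_\omega c(\omega,f(\omega)). \tag{3}$$

For independent observations $\omega^1,\dots,\omega^m$ from $P$, the kernel minimizer $f_m^\lambda$ solves

$$\frac1m\sum_{i=1}^mc(\omega^i,f(\omega^i))+\lambda\|f\|_k^2\to\min_{f\in H_k}. \tag{4}$$

Denote the optimal value of (4) by $\hat v_m$. The symbol $E$ denotes expectation over the sample or over a standard normal variable $Z$.

ASSUMPTION A (performance function). The function $c$ is measurable and nonnegative, $c(\omega,\cdot)$ is convex and 1-Lipschitz, and $\|c(\cdot,0)\|_2\le1$.

ASSUMPTION B (kernel and moments). There are $K\ge1$ and $\kappa\in[1,m]$ such that

(i) $k(\omega,\omega)\le K^2\lambda m$ for all $\omega$;

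(ii) $E_\omega f(\omega)^2\le K^2$ whenever $\lambda\|f\|_k^2\le1$;

(iii) $E_\omega f(\omega)^4\le\kappa$ whenever $\lambda\|f\|_k^2\le1$.

Conditions (i) and (ii) alone bound the fourth moment in (iii) by $K^4m$. The small parameter in our results is $\kappa/m$.

For $y\in\mathbb R$ and $s,r\ge0$ put

$$\Gamma(\omega,y,s,r)=\inf\big\{Ec\big(\omega,y+sZ+\zeta(Z)\big):\ E\zeta(Z)^2\le r^2\big\}. \tag{5}$$

This is the cost of the action $y$ when it is disturbed by normal noise of size $s$ and then corrected as well as possible with budget $r$.

DEFINITION 2 (deterministic equivalent). Let $f$ range over $H_k$. Let $\Lambda$ range over the square integrable maps $\omega\mapsto\Lambda_\omega\in H_k$ with $\Lambda_\omega(\omega)\ge0$ almost everywhere. Put $\sigma_\Lambda(\omega)=\big(mE_{\omega'}\Lambda_{\omega'}(\omega)^2\big)^{1/2}$. The deterministic equivalent of (4) is

$$\mathcal J(f,\Lambda)=E_\omega\Gamma\big(\omega,f(\omega),\sigma_\Lambda(\omega),\Lambda_\omega(\omega)\big)+\lambda\|f\|_k^2+\lambda mE_\omega\|\Lambda_\omega\|_k^2\to\min. \tag{6}$$

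Here $f$ represents the mean rule and $\Lambda_\omega$ the influence of an observation at $\omega$. An observation moves its own action by an amount of size $\Lambda_\omega(\omega)$, which lowers its cost. The influences of the other observations act on it as noise of size $\sigma_\Lambda(\omega)$.

PROPOSITION 2. Under Assumptions A and B(i), problem (6) has a unique solution $(f_*,\Lambda^*)$.

*Proof.* By (5), $\Gamma$ is jointly convex in $(y,s,r)$ and 1-Lipschitz in each of these variables. The same formula defines an even convex function of $s\in\mathbb R$, so $\Gamma$ is nondecreasing in $s\ge0$. Since $\sigma_\Lambda(\omega)$ is a seminorm of $\Lambda$, the functional $\mathcal J$ is continuous and strongly convex on a closed convex set. ∎

We write

$$v_*=\mathcal J(f_*,\Lambda^*),\qquad \sigma_*=\sigma_{\Lambda^*},\qquad R_*=E_\omega Ec\big(\omega,f_*(\omega)+\sigma_*(\omega)Z\big). \tag{7}$$

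With $\Lambda=0$, problem (6) becomes minimization of $R(f)+\lambda\|f\|_k^2$. The variable $\Lambda$ thus accounts for the familiar downward bias of sample optimal values (Norkin *et al.*, 1998).

For smooth $c$, the program is related to equations of replica type. Primes denote derivatives in the scalar argument. Given functions $f$, $\sigma\ge0$ and $q\ge0$, let $p=p(\omega,y)$ solve $p+q(\omega)c'(\omega,p)=y$. Put $G(\omega,y)=c'(\omega,p(\omega,y))$ and

$$a(\omega)=EG,\qquad b(\omega)=EG',\qquad \beta(\omega)=(EG^2)^{1/2}, \tag{8}$$

where $G$ and $G'$ are evaluated at $y=f(\omega)+\sigma(\omega)Z$. With $k_\omega=k(\cdot,\omega)$ and $A=2\lambda I+E_\omega[b(\omega)\,k_\omega\otimes k_\omega]$, the equations are

$$\begin{gathered}2\lambda f=-E_\omega[a(\omega)k_\omega],\qquad q(\omega)=\frac1m\langle k_\omega,A^{-1}k_\omega\rangle_k,\\ \sigma(\omega)^2=\frac1mE_{\omega'}\big[\beta(\omega')^2\langle k_\omega,A^{-1}k_{\omega'}\rangle_k^2\big].\end{gathered} \tag{9}$$

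A solution of (9) gives the solution of (6), with $\Lambda_\omega=\beta(\omega)A^{-1}k_\omega/m$. This follows from the calculation in Lemma 6 with all errors equal to zero.

## 4. The Exact Learning Curve of Kernel Minimizers

Let $W_1$ denote the Wasserstein distance of order one between the laws of two real random variables.

**Theorem 1** (value, distribution and risk of kernel minimizers). *There are absolute constants $C,\gamma>0$ with the following property. Let Assumptions* A, B *hold, let $m\ge3$, and put*

$$\varepsilon=C(K\ln m)^C(\kappa/m)^\gamma.$$

*Then*

$$E|\hat v_m-v_*|\le\varepsilon, \tag{10}$$

$$E_\omega W_1\big(f_m^\lambda(\omega),\ f_*(\omega)+\sigma_*(\omega)Z\big)\le\varepsilon, \tag{11}$$

$$E\big|R(f_m^\lambda)-R_*\big|\le\varepsilon. \tag{12}$$

In (11) the two laws are compared at a fixed point $\omega$, and the distance is then averaged over $\omega$.

For example, let $\omega=(x,y)$ with $x\in\mathbb R^n$, and take the linear kernel $x^Tx'$. Suppose that $|x|^2\le C_0n$, that $E_\omega(e^Tx)^4\le C_0$ for unit vectors $e$, and that $m\ge n/C_0$ and $\lambda\ge1/C_0$. Then $K$ and $\kappa$ are bounded, and $\varepsilon$ decays as a power of $m$. The coordinates may be dependent, the distribution may be a mixture of any number of components, and the label may depend on $x$ in any way.

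For fixed $K$, the theorem applies as soon as $\kappa\le m/(\ln m)^{C'}$ with a suitable absolute $C'$. This range is sharp up to the logarithm. Let $P$ be uniform on $\{1,\dots,m\}\times\{-1,1\}$, and take $k=1\{x=x'\}$, $c(\omega,u)=|u-y|$ and $\lambda=1/m$. Then $K=1$ and $\kappa=m$. The value $f_m^\lambda(x)$ is half the sum of the labels observed at $x$, truncated to $[-1,1]$. Its law converges to a nondegenerate law on five points, so the left side of (11) does not tend to zero.

Condition B(ii) bounds the eigenvalues of the kernel by $K^2\lambda$. Common kernels have some much larger eigenvalues. The next assumption allows them.

ASSUMPTION C (level sets bounded in $L_4$). Condition B(i) holds, and

$$\|f\|_4\le K\big(1+R(f)+\lambda^{1/2}\|f\|_k\big)\quad\text{for all }f\in H_k. \tag{13}$$

**Theorem 2** (optimal value for an arbitrary spectrum). *Let $m\to\infty$, and let $\Omega,P,c,k,\lambda$ depend on $m$ in any way such that Assumptions* A, C *hold with a fixed $K$. Then $\hat v_m-v_*\to0$ in probability.*

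The proof uses the damped kernel $k_t$, defined by the following equivalent norm on $H_k$:

$$\lambda\|f\|_{k_t}^2=\lambda\|f\|_k^2+t\|f\|_2^2,\qquad t=m^{-\gamma_1}. \tag{14}$$

Here $\gamma_1>0$ is a sufficiently small absolute constant.

## 5. Applications to Statistical Learning

In this section $\omega=(x,y)$, and the rules depend on $x$ only.

### 5.1. *Kernel Quantile Regression*

Fix $\alpha\in(0,1)$ and let

$$c(\omega,u)=\max\{(1-\alpha)(u-y),\ \alpha(y-u)\}. \tag{15}$$

**Theorem 3** (learning curve of quantile regression). *In the setting of Theorem* 2, *let $c$ be given by* (15). *Suppose that $y$ has a conditional density given $x$ that is at least $p_0(|y|)$, where $p_0$ is a fixed positive nonincreasing function. Let $R_*^t$ be the quantity $R_*$ in* (7) *for the kernel $k_t$. Then $R(f_m^\lambda)-R_*^t\to0$ in probability.*

The conditional quantile need not belong to $H_k$ or be smooth.

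As an example, let $x$ lie on the unit sphere of $\mathbb R^n$, $n\ge3$, with a density between two positive constants relative to the uniform distribution. Let $k$ be any continuous rotation invariant kernel with $k(x,x)\le1$, such as a Gaussian or Matérn kernel. Let $\lambda\ge\max\{1/m,n^{-\ell}\}$ for a fixed positive integer $\ell$. To verify (13), write $f=f_1+f_2$, where $f_1$ contains the spherical harmonics of degree less than $2\ell$.

Hypercontractivity (Beckner, 1992) gives $\|f_1\|_4\le C\|f_1\|_1$, with $C$ independent of $n$. The remaining eigenvalues have multiplicity at least a constant times $n^{2\ell}$, and the trace is at most one. Hence

$$\|f_2\|_4^4\le\|f_2\|_\infty^2\|f_2\|_2^2\le Cn^{-2\ell}\|f\|_k^4\le C\lambda^2\|f\|_k^4.$$

Finally, $\min\{\alpha,1-\alpha\}\|f\|_1\le R(f)+R(0)$. Thus Theorems 2 and 3 cover every polynomial relation between sample size and dimension.

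### 5.2. *Kernel Binary Classifiers*

Let $y\in\{0,1\}$. Norkin and Keyzer (2009) use the loss $|u-y|$ and the classifier $g_m^\lambda(x)=1\{f_m^\lambda(x)>1/2\}$. Put $F=f_*(x)+\sigma_*(x)Z$, with $Z$ independent of $(x,y)$. Under Assumption B, optimal coupling in (11) and Markov's inequality give

$$\Big|E\,P\{g_m^\lambda(x)\ne y\}-\Pr\big\{1\{F>1/2\}\ne y\big\}\Big|\le\sqrt\varepsilon+\Pr\{|F-1/2|\le\sqrt\varepsilon\}.$$

Problem (6) therefore also determines the misclassification probability, unless $F$ has appreciable mass near the threshold. The same argument applies to the hinge and logistic losses, with threshold zero.

## 6. Conclusions

Under second and fourth moment bounds, regularized sample average approximation in an RKHS is described by one deterministic convex program. The program gives the bias of the optimal value, the sampling distribution of the decision rule and its true risk. The fourth moment requirement is sharp up to a power of the logarithm.

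The exponent $\gamma$ produced by the proof is small, and we have not optimized it. The limit $\lambda\to0$ at fixed $m$ is not covered. For kernels with arbitrarily large eigenvalues we have determined the optimal value for all losses under Assumptions A and C, but the risk only for quantile regression and by means of the damped kernel.

## Appendix: Proofs

We add one observation at a time, as in the leave-one-out method of El Karoui (2018). That method also removes one coordinate at a time, which requires independent coordinates. We replace this second step by Proposition 1 and the Poincaré inequality. The passage from concentration to normality is related in spirit to Sudakov (1978) and Chatterjee (2009). Infinite-dimensional convex programs have been used to study the scalar equations of Gaussian models, for example by Bellec and Koriyama (2023).

Equip $H_k$ with the norm $\|f\|^2=2\lambda m\|f\|_k^2$. Put $\phi_\omega=k_\omega/(2\lambda m)$, $\nu=mP$ and $\eta^4=\kappa/m$. Assumption B implies (1), with $m^{-1/4}\le\eta\le1$. In particular,

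$$\|f\|_2\le K\|f\|/\sqrt m. \tag{16}$$

For a finite sample $S=\{\omega^i\}$, counted with multiplicity, write $\phi_i=\phi_{\omega^i}$ and $c_i=c(\omega^i,\cdot)$, and put

$$J_S(f)=\sum_ic_i(f(\omega^i))+\tfrac12\|f\|^2.$$

For a sample of size $m$, this is $m$ times the objective in (4). Similarly, with $\langle\Lambda,\Lambda'\rangle=\int\langle\Lambda_\omega,\Lambda'_\omega\rangle d\nu$,

$$m\mathcal J(f,\Lambda)=\int\Gamma\,d\nu+\tfrac12\|f\|^2+\tfrac12\|\Lambda\|^2,\qquad \|\sigma_\Lambda-\sigma_{\Lambda'}\|_2\le K\|\Lambda-\Lambda'\|/\sqrt m. \tag{17}$$

In Sections A1 and A2 we assume that the derivatives of $c(\omega,\cdot)$ of orders two to four are bounded by $L\ge1$, and we allow $\|c(\cdot,0)\|_2\le2$. We also take $S$ to be a Poisson process with intensity $\nu$. Smoothness and Poisson sampling are removed in Section A3.

For Hilbert space valued $F$ write $\operatorname{Var}F=E\|F-EF\|^2$. We use the Mecke formula for integrable $h$ and the Poincaré inequality for square integrable $F$ (Last and Penrose, 2017; Theorems 4.1 and 18.7):

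$$E\sum_ih(\omega^i,S)=E\int h(\omega,S+\omega)\,d\nu,\qquad \operatorname{Var}F(S)\le E\int\|F(S+\omega)-F(S)\|^2d\nu. \tag{18}$$

The vector form of the second statement follows by summing over coordinates.

### A1. Bounds

Put $\Xi=1+|S|/m+\|\sum_i\phi_i\otimes\phi_i\|$.

**Lemma 1** (bound on the sample operator). *For $p\ge1$, $E\,\Xi^p\le C_p(K^2\ln m)^p$. The same holds for a sample of fixed size $m$.*

*Proof.* For independent matrices $0\preceq X_i\preceq I$ one has

$$E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\Big((e-1)\sum_iEX_i\Big)$$

(Tropp, 2012; Lemmas 3.4 and 5.8). Apply this, given $|S|=j$, to finite-dimensional compressions of $X_i=\phi_i\otimes\phi_i/K^2$. Here $\|EX_i\|\le1/m$ and $\operatorname{tr}EX_i\le1$. For $Y\succeq0$ we have $e^{\|Y\|}-1\le\operatorname{tr}(e^Y-I)\le e^{\|Y\|}\operatorname{tr}Y$. Consequently

$$E\exp\Big\|\sum_iX_i\Big\|\le1+2je^{2j/m},$$

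and this bound passes to the limit of compressions. The right side is at most $Cm$ for $j=m$, and also on average over the Poisson law. The moment bounds follow. ∎

From now on, $x\lesssim y$ and $x=O(y)$ mean $|x|\le C(KL\ln m)^Cy$ with an absolute $C$. For vectors, the norm is understood. In estimates for a fixed $S$ we also allow a factor $\Xi^C$, which Lemma 1 removes when expectations are taken.

Let $f$ minimize $J_S$, and put

$$Q=(\nabla^2J_S(f))^{-1}=\Big(I+\sum_ic_i''(f(\omega^i))\,\phi_i\otimes\phi_i\Big)^{-1},\qquad 0\preceq Q\preceq I.$$

Let $f^\omega$ and $Q^\omega$ be the same objects for $S+\omega$. Define

$$\Delta_\omega=f^\omega-f,\qquad g_\omega=c'(\omega,f^\omega(\omega)),\qquad d_\omega=c''(\omega,f^\omega(\omega)),$$

$$q_\omega=\langle\phi_\omega,Q\phi_\omega\rangle,\qquad \theta_\omega=\Big(\sum_i\langle\phi_i,Q\phi_\omega\rangle^4\Big)^{1/2}.$$

Clearly $\theta_\omega\le K^2\Xi$. Applying (1) to each function $Q\phi_i$ gives, for every $S$,

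$$\int\theta_\omega^2\,d\nu\lesssim m\eta^4,\qquad\text{and hence}\qquad\int\theta_\omega\,d\nu\lesssim m\eta^2. \tag{19}$$

**Lemma 2** (response to one observation). *For every $S$ and $\omega$, $\|\Delta_\omega\|\le K$ and*

$$\Delta_\omega=-g_\omega Q\phi_\omega+O(\theta_\omega), \tag{20}$$

$$Q^\omega\phi_\omega=\frac{Q\phi_\omega}{1+d_\omega q_\omega}+O(\theta_\omega^{1/2}), \tag{21}$$

$$\big\|Q^\omega-Q-g_\omega U\phi_\omega+z_\omega\otimes z_\omega\big\|_{HS}\lesssim\theta_\omega^{1/2}. \tag{22}$$

*Here $\|z_\omega\|\lesssim1$, and $U$ is a linear map into the Hilbert–Schmidt operators that depends only on $S$ and satisfies $\|U\|\lesssim1$.*

*Proof.* Strong convexity gives $\|u-v\|\le\|\nabla J_S(u)-\nabla J_S(v)\|$. Since $\nabla J_S(f^\omega)=-g_\omega\phi_\omega$ and $|g_\omega|\le1$, we get $\|\Delta_\omega\|\le K$. Taylor's formula gives

$$\nabla J_S(f-g_\omega Q\phi_\omega)=-g_\omega\phi_\omega+\sum_ir_i\phi_i,\qquad|r_i|\le L\langle\phi_i,Q\phi_\omega\rangle^2.$$

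The last sum has norm at most $L\Xi^{1/2}\theta_\omega$. This proves (20), and (20) implies $\big(\sum_i\Delta_\omega(\omega^i)^4\big)^{1/4}\lesssim\theta_\omega^{1/2}$.

An operator $\sum_ix_i\phi_i\otimes\phi_i$ has norm at most $\Xi\max_i|x_i|$ and Hilbert–Schmidt norm at most $\Xi(\sum_ix_i^2)^{1/2}$. Put

$$Y=\nabla^2J_S(f^\omega)-\nabla^2J_S(f),\qquad \mathcal Th=\sum_ic_i'''(f(\omega^i))\,h(\omega^i)\,\phi_i\otimes\phi_i.$$

Then $\|\mathcal Th\|_{HS}\lesssim\|h\|$. By Taylor's formula and (20),

$$\|Y\|\lesssim\theta_\omega^{1/2},\qquad\|Y\|_{HS}\lesssim1,\qquad\|Y+g_\omega\mathcal T(Q\phi_\omega)\|_{HS}\lesssim\theta_\omega.$$

The operator $\tilde Q=(\nabla^2J_S(f^\omega))^{-1}$ has norm at most one, and

$$\tilde Q=Q-QY\tilde Q=Q-QYQ+QYQY\tilde Q.$$

The last term has Hilbert–Schmidt norm $O(\theta_\omega^{1/2})$. By the rank-one inversion formula,

$$Q^\omega=\tilde Q-\frac{d_\omega\,\tilde Q\phi_\omega\otimes\tilde Q\phi_\omega}{1+d_\omega\langle\phi_\omega,\tilde Q\phi_\omega\rangle}.$$

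These identities give (21), and they give (22) with $Uh=Q\,\mathcal T(Qh)\,Q$. ∎

Put $\bar f=Ef$, $w=f-\bar f$, $\sigma(\omega)^2=Ew(\omega)^2$ and $q(\omega)=Eq_\omega$. By (18),

$$E\|w\|^2\le K^2m. \tag{23}$$

For a bounded measurable function $\psi(\omega,y)$ define

$$N_\psi=\int\psi(\omega,f(\omega))\,\phi_\omega\,d\nu,\qquad M_\psi=\mathcal D^*\big[\psi(\cdot,f(\cdot))\big].$$

**Lemma 3** (variance bounds).

(a) $E\int(q_\omega-q(\omega))^2d\nu\lesssim m\eta^2$.

(b) *If $\psi$ is bounded and* 1*-Lipschitz in $y$, then $E\|M_\psi-EM_\psi\|_{HS}^2\lesssim m\eta^2$.*

(c) *Let $|\psi|,|\psi'|\le1$, and let $\psi'$ be* 1*-Lipschitz in $y$. For every nonrandom Hilbert–Schmidt operator $M$ with $\|M\|\le K^2$,*

$$\operatorname{Var}(N_\psi-Mf)\lesssim m\eta^4+E\|M_{\psi'}-M\|_{HS}^2.$$

(d) $\operatorname{Var}R(f)\lesssim\eta^4$.

*Proof.* In each case we bound the increment in (18).

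(a) The increment of the function $q_\cdot\in L_2(\nu)$ is $\mathcal D(Q^\omega-Q)$. Split it according to (22). The term $g_\omega\mathcal DU\phi_\omega$ contributes $O(m\eta^2)$ by (2). The rank-one term has squared norm $\int z_\omega(\omega')^4d\nu(\omega')\lesssim\eta^4$, so it contributes $O(m\eta^4)$. The remainder contributes $O(m\eta^2)$ by (19).

(b) Replace $\psi$ by its moving average over $[y-\eta,y+\eta]$. This changes $M_\psi$ by at most $K^2\eta\sqrt m$ in Hilbert–Schmidt norm, and makes $\psi'$ Lipschitz with constant $1/\eta$. We have $\|\Delta_\omega^2\|_{L_2(\nu)}\le K^2\eta^2$. Therefore (20) gives

$$\psi(\cdot,f^\omega)-\psi(\cdot,f)=-g_\omega\,\psi'(\cdot,f)\,Q\phi_\omega+O(\theta_\omega+\eta)\quad\text{in }L_2(\nu).$$

Apply (2) with $\mathcal A=\mathcal D^*$ to the map $h\mapsto\psi'(\cdot,f)\,Qh$, whose norm is at most $K$. Apply (19) to the remainder.

(c) The increment is $(M_{\psi'}-M)\Delta_\omega+O(\eta^2)$, and $\|M_{\psi'}-M\|\le2K^2$. Use (19), (20) and

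$$\int\|(M_{\psi'}-M)Q\phi_\omega\|^2d\nu\le K^2\|M_{\psi'}-M\|_{HS}^2.$$

(d) By (16), the increment is $\langle u,\Delta_\omega\rangle+O(1/m)$, where $u=N_{c'}/m$ and $\|u\|\le K/\sqrt m$. Since $\int\langle u,Q\phi_\omega\rangle^2d\nu\le K^2\|u\|^2$, relations (19) and (20) bound the variance by $O(1/m+\eta^4)=O(\eta^4)$. ∎

**Lemma 4** (normality at a typical point). *The function $\rho(\omega)=W_1(f(\omega),\bar f(\omega)+\sigma(\omega)Z)$ satisfies $E_\omega\rho(\omega)\lesssim\eta^{1/3}$.*

*Proof.* Let $\psi$ be as in Lemma 3(c), and take $M=EM_{\psi'}$. Then

$$E\langle w,N_\psi-Mf\rangle=\int\Big(E\big[w(\omega)\psi(\omega,f(\omega))\big]-\sigma(\omega)^2E\psi'(\omega,f(\omega))\Big)d\nu.$$

Since $Ew=0$, Lemma 3(b), (c) and (23) bound the left side by $O(m\eta)$. Let $s(\omega)$ be the supremum of the integrand over admissible $\psi(\omega,\cdot)$. A countable family suffices for this supremum, so a nearly maximizing function can be chosen measurably in $\omega$. Hence $E_\omega s(\omega)\lesssim\eta$.

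For a 1-Lipschitz function $h$, Stein's equation $u'(z)-zu(z)=h(z)-Eh(Z)$ has a solution with $|u|\le2$, $|u'|\le1$ and $|u''|\le2$ (Chen *et al.*, 2011; Lemma 2.4). If $\sigma=\sigma(\omega)>0$, the function

$$y\mapsto-\tfrac12\min\{1,\sigma^2\}\,u\big((y-\bar f(\omega))/\sigma\big)$$

is admissible. Taking the supremum over $h$ gives $\min\{1,\sigma^2\}\rho\le2s$. Also $\rho\le2\sigma$. Therefore $\rho\le2s+2s^{1/3}$, and Jensen's inequality proves the lemma. ∎

### A2. Identification of the Deterministic Equivalent

Put $\delta=\eta^{1/6}$. Define $p,G,a,b,\beta$ as in (8) from the functions $\bar f,\sigma,q$ of Section A1. Set

$$M=\mathcal D^*b,\qquad B=\mathcal D^*\beta^2,\qquad Q_0=(I+M)^{-1},$$

$$f_0=-\int a(\omega)\phi_\omega\,d\nu,\qquad\Lambda^0_\omega=\beta(\omega)Q_0\phi_\omega,\qquad q_0(\omega)=\langle\phi_\omega,Q_0\phi_\omega\rangle,\qquad\sigma_0=\sigma_{\Lambda^0}.$$

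Here $0\le b\le L$, so $0\preceq Q_0\preceq I$. Moreover, $\Lambda^0_\omega(\omega)=\beta(\omega)q_0(\omega)\ge0$ and $\sigma_0^2=\mathcal D(Q_0BQ_0)$.

**Lemma 5** (approximate equations). *We have*

$$m^{-1/2}\|\bar f-f_0\|+\|q-q_0\|_1+\|\sigma^2-\sigma_0^2\|_1\lesssim\delta, \tag{24}$$

$$E\|f\|^2=\|f_0\|^2+\|\Lambda^0\|^2+O(m\delta). \tag{25}$$

*Proof.* Evaluating (20) at $\omega$ gives

$$f^\omega(\omega)+q(\omega)g_\omega=f(\omega)+O\big(|q_\omega-q(\omega)|+\theta_\omega\big).$$

The function $p$ is 1-Lipschitz in $y$, and $G'=c''(p)/(1+qc''(p))$. Thus (19), (21) and Lemma 3(a) show that each of the differences

$$f^\omega(\omega)-p(\omega,f(\omega)),\qquad g_\omega-G(\omega,f(\omega)),\qquad d_\omega Q^\omega\phi_\omega-G'(\omega,f(\omega))Q\phi_\omega \tag{26}$$

has root mean square $O(\eta)$ over $S$ and an independent $\omega\sim P$.

The functions $G$, $G'$ and $G^2$ are bounded and Lipschitz in $y$, with constants at most $2L$. Replacing $f(\omega)$ by $\bar f(\omega)+\sigma(\omega)Z$ changes their expectations by $O(\min\{1,\rho(\omega)\})$. By Lemma 4 this is $O(\delta)$ in $L_2(P)$. Proposition 1 and Lemma 3(b), (c), applied after division by $2L$, now yield

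$$E\|M_{G'}-M\|_{HS}^2+E\|M_{G^2}-B\|_{HS}^2+\operatorname{Var}(N_G-Mf)\lesssim m\delta^2. \tag{27}$$

*The mean.* The optimality condition is $f=-\sum_ic_i'(f(\omega^i))\phi_i$. By (18), $\bar f=-E\int g_\omega\phi_\omega\,d\nu$. Hence $\|\bar f-f_0\|\lesssim\delta\sqrt m$.

*The response.* Let $X$ be a nonrandom trace class operator, and write $[X]=\|X\|+m^{-1/2}\|X\|_{HS}$. Multiply the identity $I=Q\,\nabla^2J_S(f)$ by $X$ and take expected traces. By (18), (26) and (27),

$$\begin{aligned}\operatorname{tr}X&=E\operatorname{tr}(XQ)+E\int d_\omega\langle\phi_\omega,XQ^\omega\phi_\omega\rangle\,d\nu\\&=E\operatorname{tr}\big(XQ(I+M_{G'})\big)+O(m\eta[X])\\&=E\operatorname{tr}\big(XQ(I+M)\big)+O(m\delta[X]).\end{aligned}$$

Replacing $X$ by $Q_0X$ gives

$$E\operatorname{tr}(XQ)=\operatorname{tr}(XQ_0)+O(m\delta[X]). \tag{28}$$

The choice $X=\mathcal D^*\operatorname{sign}(q-q_0)$ has $[X]\le2K^2$ and proves $\|q-q_0\|_1\lesssim\delta$.

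*The variance.* For any bounded nonrandom $X$, the optimality condition and (18) give

$$E\langle w,Xw\rangle=E\langle f,Xw\rangle=-E\int g_\omega\langle\phi_\omega,X(w+\Delta_\omega)\rangle\,d\nu.$$

By (26) and (27), the vector $\int g_\omega\phi_\omega\,d\nu$ is the sum of a nonrandom vector, $Mw$, and an error of root mean square $O(\delta\sqrt m)$. Using also (19), (20) and (23), we obtain

$$E\langle(I+M)w,Xw\rangle=E\int g_\omega^2\langle\phi_\omega,XQ\phi_\omega\rangle\,d\nu+O(m\delta\|X\|). \tag{29}$$

For trace class $X$, relations (26) and (27) reduce the right side to $E\operatorname{tr}(BXQ)+O(m\delta[X])$. By (28) this is $\operatorname{tr}(BXQ_0)+O(m\delta[X])$. Replacing $X$ by $Q_0X$ gives

$$E\langle w,Xw\rangle=\operatorname{tr}(XQ_0BQ_0)+O(m\delta[X]).$$

The choice $X=\mathcal D^*\operatorname{sign}(\sigma^2-\sigma_0^2)$ completes (24).

Finally, (29) with $X=I$, together with Lemma 3(a) and (24), gives

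$$E\|w\|^2=\int(\beta^2q_0-b\sigma_0^2)\,d\nu+O(m\delta).$$

The integral equals $\langle(I+M)\Lambda^0,\Lambda^0\rangle-\langle M\Lambda^0,\Lambda^0\rangle=\|\Lambda^0\|^2$. Since $\|f_0\|\le K\sqrt m$, relation (25) follows. ∎

**Lemma 6** (comparison with the convex program). *We have*

$$\big|m^{-1}E\min J_S-v_*\big|+\|\bar f-f_*\|_2+\|\sigma-\sigma_*\|_2\lesssim\delta^{1/4}.$$

*Proof.* Fix $\omega$ and omit it from the notation. Evaluate $p$ and $G$ at $\bar f+\sigma Z$, so that $p=\bar f+\sigma Z-qG$ and $G=c'(p)$. Put $\Gamma_0=Ec(p)$. Gaussian integration by parts gives $E[GZ]=b\sigma$. Also $E[G\zeta]\ge-\beta r$ whenever $E\zeta^2\le r^2$. The tangent inequality for $c$ at $p$ therefore implies

$$\Gamma(y,s,r)\ge\Gamma_0+a(y-\bar f)+b\sigma(s-\sigma)-\beta(r-\beta q). \tag{30}$$

Equality holds at $(\bar f,\sigma,\beta q)$, as the choice $\zeta=-qG$ shows. Define

$$V_0=\int\Gamma_0\,d\nu+\tfrac12\|f_0\|^2+\tfrac12\|\Lambda^0\|^2.$$

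By (24), $\|\sigma-\sigma_0\|_2\lesssim\delta^{1/2}$. The Lipschitz property of $\Gamma$ then gives

$$mv_*\le m\mathcal J(f_0,\Lambda^0)\le V_0+O(m\delta^{1/2}). \tag{31}$$

For the reverse bound, note that $v_*\le\mathcal J(0,0)\le2$. Hence $\|\Lambda^*\|^2\le4m$, and $\|\sigma_*\|_2\le2K$ by (17). Apply (30) at the solution of (6), integrate, and replace $\bar f,\sigma,q$ by $f_0,\sigma_0,q_0$. This costs $O(m\delta^{1/2})$. The three resulting terms satisfy

$$\begin{aligned}\int a(f_*-f_0)\,d\nu&=-\langle f_0,f_*-f_0\rangle,\\ \int b\sigma_0(\sigma_*-\sigma_0)\,d\nu&\ge\langle M\Lambda^0,\Lambda^*-\Lambda^0\rangle,\\ \int\beta\big(\Lambda^*_\omega(\omega)-\beta q_0\big)d\nu&=\langle(I+M)\Lambda^0,\Lambda^*-\Lambda^0\rangle.\end{aligned}$$

The middle line uses $b\ge0$ and $\sigma_0(\omega)\sigma_*(\omega)\ge\int\Lambda^0_{\omega'}(\omega)\Lambda^*_{\omega'}(\omega)\,d\nu(\omega')$. Adding the quadratic terms of (17), we obtain

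$$mv_*\ge V_0+\tfrac12\|f_*-f_0\|^2+\tfrac12\|\Lambda^*-\Lambda^0\|^2-O(m\delta^{1/2}). \tag{32}$$

By (31) and (32), both squared distances and $|mv_*-V_0|$ are $O(m\delta^{1/2})$. With (16), (17) and (24), this proves the claims about $\bar f$ and $\sigma$.

Finally, (18), (26) and Lemma 4 give

$$E\sum_ic_i(f(\omega^i))=E\int c(\omega,f^\omega(\omega))\,d\nu=\int\Gamma_0\,d\nu+O(m\delta).$$

Together with (25), this shows that $E\min J_S=V_0+O(m\delta)$. ∎

### A3. Proofs of the Theorems

*Proof of Theorem 1* (value, distribution and risk). First keep $c$ smooth. Take an infinite independent sample, and let $f_j$ and $V_j$ be the minimizer and minimum of $J$ for its first $j$ points. Thus $f_m=f_m^\lambda$ and $V_m=m\hat v_m$. Let $S$ be an initial segment of independent Poisson length with mean $m$.

The samples defining $f$ and $f_m$ differ in $\big||S|-m\big|$ points. By strong convexity, $\|f-f_m\|^2$ is at most this number times the norm of $\sum_i\phi_i\otimes\phi_i$ over the larger sample. Lemma 1 and (16) give

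$$E\|f-f_m\|_2\lesssim m^{-1/4}\le\eta.$$

Next, $0\le V_{j+1}-V_j\le c_{j+1}(f_j(\omega^{j+1}))$, and comparison with the zero rule gives $E\|f_j\|^2\le4j$. By (16),

$$E(V_{j+1}-V_j)^2\lesssim1+j/m.$$

It follows that $|EV_m-E\min J_S|\lesssim\sqrt m$. The Efron–Stein inequality gives $\operatorname{Var}V_m\le mE(V_m-V_{m-1})^2\lesssim m$.

Lemmas 4 and 6 now prove (10) and (11) with error $O(\eta^{1/24})$. Since $c$ is 1-Lipschitz, they also bound $|ER(f)-R_*|$. Lemma 3(d) then gives (12) with the same error.

For general $c$, convolve $c(\omega,\cdot)$ with a fixed smooth even density rescaled to $[-\tau,\tau]$, where $0<\tau\le1$. The result lies between $c$ and $c+\tau$ and satisfies our smoothness assumption with $L=C\tau^{-3}$. The objectives in (4) and (6) increase by at most $\tau$. By strong convexity their minimizers move by at most $\sqrt{2m\tau}$ in the present norms. In view of (16) and (17), the left sides of (10)–(12) are at most

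$$CK\sqrt\tau+C_1(K\tau^{-1}\ln m)^{C_1}\eta^{1/24},$$

with absolute constants $C,C_1$. Choose $\tau=\eta^{1/(48C_1)}$. ∎

In the remaining proofs, $O_P$ and $o_P$ have their usual meaning, without logarithmic factors.

*Proof of Theorem 2* (optimal value for an arbitrary spectrum). Mark the objects belonging to $k_t$ by a superscript $t$. If $\lambda\|f\|_{k_t}^2\le1$, then $\|f\|_2\le t^{-1/2}$, and (13) gives $\|f\|_4\le4Kt^{-1/2}$. Also $k_t(\omega,\omega)\le k(\omega,\omega)$. For small $\gamma_1$ and large $m$, Theorem 1 therefore applies to $k_t$ with an error tending to zero. It remains to compare the damped and undamped values.

The bound $\|\Delta_\omega\|\le K$ requires only B(i), and it holds for nonsmooth losses by the same argument with subgradients. Thus adding an observation changes the action at that observation by at most $K^2$. Exchangeability and comparison with the zero rule give

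$$ER(f_m^\lambda)\le1+K^2,\qquad E\lambda\|f_m^\lambda\|_k^2\le1.$$

The same bounds hold for the damped minimizer $f_m^{\lambda,t}$. By (13),

$$\|f_m^\lambda\|_2+\|f_m^{\lambda,t}\|_2=O_P(1). \tag{33}$$

Hence $0\le\hat v_m^t-\hat v_m\le t\|f_m^\lambda\|_2^2\to0$ in probability.

Let $F$ be a Gaussian element of $H_k$ with mean $f_*$ and covariance function $mE_{\omega''}[\Lambda^*_{\omega''}(\omega)\Lambda^*_{\omega''}(\omega')]$. Since $v_*\le1$, we have $\lambda E\|F\|_k^2\le1$ and

$$ER(F)\le v_*+E_\omega\Lambda^*_\omega(\omega)\le1+K.$$

Thus $E\|F\|_2$ is bounded, by (13). For Gaussian $F$ one has $E\|F\|_2^4\le3(E\|F\|_2^2)^2$, and Hölder's inequality gives $E\|F\|_2^2\le3(E\|F\|_2)^2$. Consequently

$$0\le v_*^t-v_*\le t\big(\|f_*\|_2^2+\|\sigma_*\|_2^2\big)=tE\|F\|_2^2\to0.\qquad∎$$

*Proof of Theorem 3* (learning curve of quantile regression). Put $f=f_m^\lambda$, $h=f_m^{\lambda,t}-f$, $h_i=h(x_i)$ and $\alpha_0=\min\{\alpha,1-\alpha\}$. By Theorem 1 for $k_t$, it suffices to show that $\|h\|_1\to0$ in probability.

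Choose $g_i\in\partial c_i(f(x_i))$ with $f=-\sum_ig_i\phi_i$. Define the nonnegative functions

$$\pi_i(v)=c_i(f(x_i)+v)-c_i(f(x_i))-g_iv.$$

Optimality of the damped minimizer and (33) give

$$\sum_i\pi_i(h_i)+\tfrac12\|h\|^2=J(f+h)-J(f)\le tm\|f\|_2^2=O_P(tm). \tag{34}$$

So, with probability tending to one, $h$ lies in the ball $\mathcal B$ of radius $t^{1/4}\sqrt m$ about zero. Symmetrization and contraction (Ledoux and Talagrand, 1991; Lemma 6.3 and Theorem 4.12) give the following bound. If the pairs $(x_i,\chi_i)$ are independent, and each $\chi_i$ is 2-Lipschitz and vanishes at zero, then

$$E\sup_{u\in\mathcal B}\Big|\sum_i\big(\chi_i(u(x_i))-E\chi_i(u(x_i))\big)\Big|\le CKt^{1/4}m. \tag{35}$$

Let $s_i=\operatorname{sign}(y_i-f(x_i))\in\{-1,0,1\}$. Condition on all $x_i$, all $s_i$, and the labels with $s_i=0$. We claim that $f$ is then determined and that the other labels are independent, each with its original conditional law restricted to the appropriate side of $f(x_i)$.

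To see this, fix a sign vector $s$ and replace every loss with $s_i\ne0$ by the corresponding affine branch. The resulting minimizer $f_s$ does not depend on the labels with $s_i\ne0$. The original and modified objectives agree near any rule whose residual signs are $s$. Hence $f$ has residual signs $s$ if and only if $f_s$ does, and in that case $f=f_s$. This event restricts each remaining label separately to a half-line, which proves the claim.

Let $\bar\pi_i(v)$ be the conditional mean of $\pi_i(v)$ for $s_i\ne0$, and put $\bar\pi_i=\pi_i$ for $s_i=0$. Applying (35) conditionally and using (34), we get

$$\sum_i\bar\pi_i(h_i)=o_P(m).$$

If $s_i\ne0$, then $\pi_i(v)=(s_iv-|y_i-f(x_i)|)_+$ and $s_ig_i\le-\alpha_0$. If $s_i=0$, then $\pi_i(v)+g_iv\ge\alpha_0|v|$. With $\mathcal I=\{i:g_ih_i\le0\}$, it follows that

$$\bar\pi_i(h_i)\ge\min\big\{\alpha_0,\tfrac12p_0(|f(x_i)|+1)\big\}\min\{h_i^2,1\}\qquad(i\in\mathcal I), \tag{36}$$

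$$\alpha_0|h_i|\le\pi_i(h_i)+g_ih_i\qquad(i\notin\mathcal I). \tag{37}$$

Comparison with the zero rule gives $\sum_i|f(x_i)|=O_P(m)$. Hence (36) implies $\sum_{\mathcal I}\min\{h_i^2,1\}=o_P(m)$. For every fixed $T>0$, inequality (35) gives

$$\frac1m\sum_i(|h_i|-T)_+\le\|h\|_2^2/T+o_P(1).$$

Using (33) and letting $T\to\infty$, we conclude that $\sum_{\mathcal I}|h_i|=o_P(m)$.

Since $\|f\|^2=O_P(m)$, relation (34) also gives $\sum_ig_ih_i=-\langle f,h\rangle=o_P(m)$. Therefore $\sum_{i\notin\mathcal I}g_ih_i=o_P(m)$. By (34) and (37), $\sum_i|h_i|=o_P(m)$. A last application of (35), with $\chi_i(v)=|v|$, shows that $\|h\|_1\to0$ in probability. ∎
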